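\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\allowdisplaybreaks

\begin{document}

\title{Minimax Learning of Holomorphic Operators\\ from Inputs Just Outside the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
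We ask how far the training inputs must leave the support of the test measure before a holomorphic operator can be learned faster from noisy data. For input decay $s>1$ and output regularity $t>0$, training on the test measure is known to give the minimax mean squared error $n^{-2\kappa/(2\kappa+1)+o(1)}$ with $\kappa=\min\{s-1/2,t\}$. We show that any fixed positive distance removes $s$ from the rate. The risk is then of exact order $n^{-2t/(2t+1)}$, which is the cost of estimating a single output. The passage between the two rates takes place at polylogarithmic distances: at distance $(\log n)^{-q}$, the number $s-1/2$ is replaced by $(s-1/2)q/(q-s+1)$ if $q>s-1$, and by $\infty$ otherwise. For scalar outputs and $q<s-1$, we also determine the correction to the parametric rate, up to constants in its exponent. The lower bounds cover all sequential designs, and the upper bounds are attained by linear estimators with i.i.d.\ inputs. The transition is a nonlinear effect, since for affine functionals it occurs at polynomially small distances. As an application, we obtain faster rates for the Darcy flow solution operator.

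\medskip
\noindent\textbf{Keywords:} operator learning, holomorphic operators, minimax estimation, experimental design, phase transition, parametric partial differential equations
\end{abstract}

\section{Introduction}

Surrogates for solution operators of partial differential equations (PDEs) are fitted to input-output pairs, which often come from simulations or controlled experiments. The application prescribes the distribution on which the surrogate is judged. The training inputs, however, are chosen by the user and need not follow that distribution.

Let $G_0$ be an unknown map between separable Hilbert spaces $\cX$ and $\cY$, observed through
\begin{equation}\label{eq:model}
Y_i=G_0(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\sigma>0$ and independent Gaussian white noises $\varepsilon_i$ on $\cY$. The error is measured in $L^2(\gamma,\cY)$. The \emph{test measure} $\gamma$ is the law of $\sum_j c_jj^{-s}\psi_j$, where $s>1$, $(\psi_j)$ is a Riesz basis of $\cX$, and the $c_j$ are independent and uniform on $[-1,1]$. We write $K$ for its support.

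Hoang, Wang and Zech \cite{HWZ} study the class $\cH^{s,t}$ of operators that are holomorphic near $K$ and have output regularity $t>0$. For $X_i\sim\gamma$, and building on the upper bounds of \cite{RWZ}, they identify the minimax mean squared error as
\begin{equation}\label{eq:passive}
n^{-\min\left\{\frac{2s-1}{2s},\ \frac{2t}{2t+1}\right\}+o(1)}.
\end{equation}
They also show that the affine members of the class already force this exponent.

Every member of $\cH^{s,t}$ is defined on a whole neighbourhood of $K$, so \eqref{eq:model} makes sense there too. Since $K$ is compact, it has no interior, and arbitrarily small perturbations of the inputs leave it. This suggests the following question:
\begin{quote}
How far outside $K$ must the training inputs be placed in order to learn $G_0$ on $K$ at a faster rate, and what does the rate become?
\end{quote}
We answer it by computing the minimax exponent as a function of the permitted distance.

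\subsection{Main Results}

Distances are measured in the $\ell^1$-norm of the coefficients with respect to $(\psi_j)$. This is the norm that enters the definition of $\cH^{s,t}$, and it dominates the norm of $\cX$ up to a constant. Let $\cR_n(\mathcal M,\delta)$ be the minimax mean squared error over a class $\mathcal M$ when the inputs may be chosen, even sequentially, within distance $\delta$ of $K$. We denote by $\cH^s$ the scalar-valued version of $\cH^{s,t}$. The number $\delta_0>0$ below depends only on $K$ and the domain of holomorphy. Section~\ref{sec:setting} contains the definitions.

\paragraph{A fixed distance.}
Estimating $G_0(x)$ for one $x$, with all $n$ observations taken at $x$, has minimax risk of order $n^{-2t/(2t+1)}$. Our first result says that the entire operator can be learned at this rate.

\begin{theorem}[Fixed distance]\label{thm:fixed}
For all $s>1$, $t>0$ and $0<\delta\le\delta_0$,
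\[
\cR_n(\cH^{s,t},\delta)\simeq n^{-\frac{2t}{2t+1}}.
\]
Moreover, for every $\epsilon\in(0,1)$ there is a probability measure $\mu\ge(1-\epsilon)\gamma$, concentrated within distance $\delta$ of $K$ and independent of $n$ and $t$, with the following property. If the $X_i$ are i.i.d.\ with law $\mu$, then a linear estimator satisfies
\[
\sup_{G_0\in\cH^{s,t}}\ \sup_{x\in K}\ \E\|\widehat G_n(x)-G_0(x)\|_\cY^2\lesssim n^{-\frac{2t}{2t+1}}.
\]
\end{theorem}

Thus, for $t>s-1/2$, the exponent in \eqref{eq:passive} improves once an arbitrarily small fraction of suitably chosen inputs lies an arbitrarily small distance outside $K$. The last bound is pointwise, so it applies to every test measure on $K$.

\paragraph{A phase transition at polylogarithmic distances.}
Define the continuous, non-increasing function
\begin{equation}\label{eq:theta}
\theta(q)=\begin{cases}
1,&0\le q\le s-1,\\[1mm]
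\dfrac{(2s-1)q}{2sq-s+1},&s-1<q<\infty,\\[3mm]
\dfrac{2s-1}{2s},&q=\infty.
\end{cases}
\end{equation}

\begin{theorem}[Minimax exponent at every distance]\label{thm:main}
Let $s>1$, $t>0$, and let $\delta_n\in[0,\delta_0]$ satisfy $\log(1/\delta_n)/\log\log n\to q\in[0,\infty]$. Then
\[
\cR_n(\cH^{s},\delta_n)=n^{-\theta(q)+o(1)},\qquad
\cR_n(\cH^{s,t},\delta_n)=n^{-\min\left\{\theta(q),\ \frac{2t}{2t+1}\right\}+o(1)}.
\]
\end{theorem}

We call $(\log n)^{-(s-1)}$ the \emph{critical distance}. It is enough for the parametric exponent. At the other extreme, a distance smaller than every negative power of $\log n$ leaves \eqref{eq:passive} unchanged. For instance, when $s=2$ the scalar exponent is $1$ at distance $1/\log n$, it is $6/7$ at distance $1/(\log n)^2$, and it is $3/4$ at distance $n^{-c}$ for every $c>0$.

The proofs rest on the following picture. An observation at $\delta\psi_j$ says much more about the dependence on a remote coordinate $j$ than any observation in $K$. An interaction between $m$ coordinates needs $m$ simultaneous perturbations, which share the budget $\delta$, and interactions of order up to about $\log n$ are relevant. Perturbing then pays only for coordinates beyond $N=(\delta^{-2}\log n)^{1/(2s-1)}$. The first $N$ coordinates carry polynomially many relevant interactions when $N=(\log n)^y$ with $y>1$. The borderline $N=\log n$ gives the critical distance.

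\paragraph{Functionals above the critical distance.}
For scalar outputs the rate $1/n$ is never attained exactly, and we determine the size of the loss.

\begin{theorem}[Correction to the parametric rate]\label{thm:scalar}
Let $0<q<s-1$. There are $c,C>0$ such that, for all sufficiently large $n$ and all $\delta\in[(\log n)^{-q},\delta_0]$,
\[
\frac1n\exp\big(c\,\Delta^{1/s}\big)\le\cR_n(\cH^s,\delta)\le\frac1n\exp\big(C\Delta^{1/s}\big),
\qquad \Delta:=\frac{\log n}{\delta\log(1/\delta)}.
\]
\end{theorem}

For fixed $\delta$ the loss is $\exp(\Theta((\log n)^{1/s}))$. It takes the place of the power of $\log n$ known for analytic functions of finitely many variables \cite{Ib}.

\paragraph{Comparison with affine maps.}
Let $\cH^s_{\rm lin}$ consist of the affine members of $\cH^s$.

\begin{proposition}\label{prop:affine}
Uniformly in $n\in\N$ and $\delta\in[0,\delta_0]$,
\[
\cR_n(\cH^s_{\rm lin},\delta)\simeq\frac1n\min\big\{\delta^{-2/(2s-1)},\ n^{1/(2s)}\big\}.
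\]
\end{proposition}

Affine functionals therefore have exponent $1$ at every polylogarithmic distance. They determine the exponent of the full class at $\delta=0$, but they are easier by a power of $n$ whenever $s-1<q<\infty$. The proposition is proved in Appendix~\ref{app:affine}.

\subsection{Related Literature}

\paragraph{Learning Holomorphic Operators}
Sparse polynomial approximation of holomorphic parametric maps was developed in \cite{CDS} and applied to operator surrogates in \cite{HSZ}. Optimal recovery from exact data is studied in \cite{ADM}. For noisy data, the closest works are \cite{RWZ,HWZ}, where the training and test measures coincide. The upper bound for $q=\infty$ in Theorem~\ref{thm:main} is theirs, and we include it for completeness. Kernel methods for analytic maps of finitely many parameters are analysed in \cite{AHRS}, and \cite{ABW} bounds the error of extrapolating beyond the support of the training measure. The survey \cite{BFN} asks for the noisy minimax risk of holomorphic classes with optimised design points. Our results show that, under white noise, the answer depends on where those points may lie. We know of no earlier study of the risk as a function of the distance to the support.

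\paragraph{Choice of Training Inputs}
Rougher training inputs can improve the rate for diagonal linear operators \cite{dH}. For linear operators and an oracle with bounded error, \cite{ST} obtains fast convergence by querying eigenfunctions of the input covariance. Our use of the inputs $\pm\delta\psi_j$ for affine maps is the same idea. Algorithms that optimise the training distribution are proposed in \cite{GNY}. Under finite smoothness, design helps much less. It does not improve the rate for H\"older functions on a cube \cite{CWN}, and the lower bounds of \cite{AMP} for Lipschitz operators cover fixed designs.

\paragraph{Techniques}
Several of our tools are borrowed. Assouad's lemma \cite{Tsy} is applied to sequential designs as in \cite{ACD}. Multilinear polynomials are used for lower bounds in a different high-dimensional regression problem in \cite{BK}. Covering the input set by boxes on which Taylor series converge comes from \cite{CD}, and the separate treatment of leading and remote coordinates appears in \cite{ZS}. Estimating derivatives by signed weights along random lines is familiar from stochastic optimisation \cite{PT}.

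\subsection{Notation}

We write $A\lesssim B$ if $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. Constants may depend on the class, on $\sigma$ and on parameters declared fixed, but never on $n$. Multi-indices $\nu\in\N_0^\N$ have finite support, and $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$, $h^\nu=\prod_jh_j^{\nu_j}$. We often use $\sum_\nu v^\nu/\nu!=e^{\|v\|_1}$ for non-negative $v\in\ell^1$. The total variation of a signed measure $\lambda$ is $\|\lambda\|$, the norm of $L^2(\gamma)$ is $\|\cdot\|_\gamma$, and a subscript $\C$ denotes complexification.

\section{Holomorphic Maps and Designs Near the Support}\label{sec:setting}

\subsection{Definition of the Classes and of the Risk}

We identify $x=\sum_jx_j\psi_j$ with the sequence $(x_j)$, so that $\psi_j$ is the $j$-th unit vector. With $b_j=j^{-s}$,
\[
K=\{x:|x_j|\le b_j\text{ for all }j\},\qquad K_\delta=\{x+h:x\in K,\ h\in\ell^1\text{ real},\ \|h\|_1\le\delta\},
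\]
and $\gamma$ is the product of the uniform distributions on $[-b_j,b_j]$. Fix an orthonormal basis $(\phi_k)_{k\in\N}$ of $\cY$ and put $\|y\|_{\cY^t}^2=\sum_kk^{2t}|y_k|^2$. A Riesz basis would change only constants. The proofs need just the equivalence of $\|y\|_\cY$ with the $\ell^2$-norm of the coordinates, and a bound on the noise variance in each coordinate.

Fix $L>0$ and a bounded open set $\cD\subset\ell^1_\C$ containing $K$. As $K$ is compact in $\ell^1$, there are $0<r\le1\le R$ with
\[
\{x+z:x\in K,\ \|z\|_1\le r\}\subset\cD\subset\{z:\|z\|_1\le R\}.
\]
We set $\delta_0=r/4$. In particular, $\log(1/\delta)\ge1$ for $\delta\le\delta_0$.

\begin{definition}[Holomorphy classes]
The class $\cH^{s,t}$ consists of the holomorphic maps $G:\cD\to\cY_\C$ with $G(K)\subset\cY$ and $\sup_\cD\|G\|_{\cY^t}\le L$. The class $\cH^s$ consists of the holomorphic $g:\cD\to\C$ with $g(K)\subset\R$ and $\sup_\cD|g|\le L$.
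\end{definition}

By the identity theorem, these maps are real on $K_{\delta_0}$. The definition in \cite{HWZ} also requires a holomorphic extension to an open subset of $\cX_\C$, with no bound there. All our results hold with or without this requirement, because the lower bounds use only polynomials in finitely many coordinates.

\begin{definition}[Minimax risk at distance $\delta$]
A \emph{design in $K_\delta$} selects each $X_i\in K_\delta$ as a measurable function of $(X_l,Y_l)_{l<i}$ and of auxiliary randomness independent of the noise. We set
\[
\cR_n(\mathcal M,\delta)=\inf\ \sup_{G_0\in\mathcal M}\E\|\widehat G_n-G_0\|^2_{L^2(\gamma,\cY)},
\]
with the infimum over all designs in $K_\delta$ and all estimators in the model \eqref{eq:model}. For functionals, $\cY=\R$.
\end{definition}

Note that $\cR_n$ is non-increasing in $\delta$.

\subsection{Piecewise Polynomial Approximation}

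Our estimators treat finitely many output coordinates at a time. A \emph{block} $F$ is the projection of $G_0$ onto the span of $D$ basis vectors, together with a known bound $\Lambda\le L$ for $\sup_\cD\|F\|$. A functional is a single block with $D=1$ and $\Lambda=L$. For an operator, the $k$-th block consists of the output coordinates in $[2^k,2^{k+1})$, and we use
\begin{equation}\label{eq:blocks}
D=2^k,\qquad\Lambda=L2^{-kt},\qquad 0\le k\le k_*:=\Big\lfloor\frac{\log_2n}{2t+1}\Big\rfloor.
\end{equation}
The remaining coordinates are estimated by zero. At each $x\in K$ this contributes a squared error of at most $L^24^{-tk_*}\simeq n^{-2t/(2t+1)}$.

The next two lemmas are standard. Their proofs are in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:taylor}
Let $F$ be a block, $x^0\in K$ and $\ell\in\N$. Put $c_\nu=\partial^\nu F(x^0)/\nu!$ and $P(h)=\sum_{|\nu|\le\ell}c_\nu h^\nu$. Then, for $|\nu|\le\ell$ and $\|h\|_1\le r/2$,
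\[
\|c_\nu\|\le\Lambda\frac{(\ell/r)^{|\nu|}}{\nu!},\qquad
\|F(x^0+h)-P(h)\|\le\Lambda\Big(\frac{\|h\|_1}{r}\Big)^\ell.
\]
\end{lemma}

For $0<\eta\le1$, cut each $[-b_j,b_j]$ into $\lceil b_j/\eta\rceil$ equal intervals, of half-length $\beta_j\le\min\{b_j,\eta\}$. This splits $K$ into finitely many congruent \emph{cells}. We call it the \emph{partition of mesh $\eta$} and write $M$ for the number of cells.

\begin{lemma}\label{lem:cells}
We have $\log M\lesssim\eta^{-1/s}$ and $\|\beta\|_1\lesssim\eta^{1-1/s}$, with constants depending only on $s$.
\end{lemma}

\section{Recovering Taylor Coefficients from Real Inputs}

Cauchy's formula expresses $c_\nu$ through values of $F$ at complex points, which cannot be observed. The following real substitute has a norm that does not depend on the number of variables.

\begin{lemma}\label{lem:stencil}
Let $\ell\in\N$, $\delta>0$ and $|\nu|\le\ell$. There is a finitely supported signed measure $\lambda_\nu$ on the real vectors $h$ with $\|h\|_1\le\delta$ and $\operatorname{supp}h\subset\operatorname{supp}\nu$ such that
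\[
\int h^\alpha\,d\lambda_\nu(h)=\mathbf 1_{\{\alpha=\nu\}}\quad\text{for all }|\alpha|\le\ell,\qquad
\|\lambda_\nu\|\le\frac{(e\ell/\delta)^{|\nu|}}{\nu!}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the point mass at $0$, and suppose that $m=|\nu|\ge1$. V.~Markov's coefficient inequality \cite{Riv} states that a real polynomial $p$ of degree at most $\ell$ with $|p|\le1$ on $[-1,1]$ satisfies
\[
|p^{(m)}(0)|\le\max\big\{|T_\ell^{(m)}(0)|,\ |T_{\ell-1}^{(m)}(0)|\big\},
\]
where $T_k$ is the $k$-th Chebyshev polynomial. The right-hand side is at most $\ell^m$, because $|T_k(0)|\le1$, $|T_k'(0)|\le k$ and $T_k^{(i+2)}(0)=(i^2-k^2)T_k^{(i)}(0)$. The dual unit ball of this finite-dimensional space of polynomials is the convex hull of the signed point evaluations. Hence there is a finitely supported measure $\varrho$ on $[-1,1]$ with
\[
\|\varrho\|\le\ell^m/m!,\qquad\int\tau^k\,d\varrho(\tau)=\mathbf 1_{\{k=m\}}\quad(0\le k\le\ell).
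\]

Let $j_1,\dots,j_m$ list each $j$ exactly $\nu_j$ times. For independent uniform signs $\omega_i$, put $u_\omega=\frac\delta m\sum_i\omega_i\psi_{j_i}$, and define
\[
\int f\,d\lambda_\nu=\frac{(m/\delta)^m}{\nu!}\,\E_\omega\Big[\omega_1\cdots\omega_m\int f(\tau u_\omega)\,d\varrho(\tau)\Big].
\]
The support is as claimed, and the norm bound follows from $m^m/m!\le e^m$. For $f(h)=h^\alpha$ with $|\alpha|\le\ell$, the inner integral vanishes unless $|\alpha|=m$. In that case the whole expression equals
\[
\frac1{\nu!}\,\E_\omega\Big[\omega_1\cdots\omega_m\prod_j\Big(\sum_{i:\,j_i=j}\omega_i\Big)^{\alpha_j}\Big].
\]
Only those terms of the product that contain every $\omega_i$ contribute. There are none if $\alpha\ne\nu$, and there are $\nu!$ if $\alpha=\nu$.
\end{proof}

Integrals against such measures will be estimated by importance weighting. Let $Z_i$ be the part of $Y_i$ that belongs to the block $F$.

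\begin{lemma}\label{lem:weights}
Let $\mu,\mu_0$ be probability measures on $K_{\delta_0}$ with $\mu\ge p\mu_0$ for some $p>0$, and let $\lambda=f\mu_0$ with $f\in L^2(\mu_0)$. If the $X_i$ are i.i.d.\ with law $\mu$, then $\widehat I(\lambda)=\frac1n\sum_i\frac{d\lambda}{d\mu}(X_i)Z_i$ has mean $\int F\,d\lambda$, and
\[
\E\Big\|\widehat I(\lambda)-\int F\,d\lambda\Big\|^2\le\frac{\Lambda^2+\sigma^2D}{np}\int f^2\,d\mu_0.
\]
\end{lemma}

\begin{proof}
Given $X_i$, the vector $Z_i$ has mean $F(X_i)$ and second moment at most $\Lambda^2+\sigma^2D$. Moreover, $\int(d\lambda/d\mu)^2\,d\mu=\int f^2\,(d\mu_0/d\mu)\,d\mu_0$ and $d\mu_0/d\mu\le1/p$.
\end{proof}

\section{Information-Theoretic Lower Bounds}

\subsection{A Hypercube Bound for Sequential Designs}

When the design differs from $\gamma$, the Kullback--Leibler divergence is no longer a multiple of the loss. We therefore bound the information that any single admissible input can supply.

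\begin{lemma}\label{lem:assouad}
Let $(f_a)$ be a finite family of real polynomials that are non-zero and orthogonal in $L^2(\gamma)$, and put $p_a=\|f_a\|_\gamma^2/\sum_{a'}\|f_{a'}\|_\gamma^2$. Let $T\in\N$, with $T=1$ and $\phi_1=1$ for functionals. Suppose that $G_\omega=\sum_a\sum_{k\le T}\omega_{ak}f_a\phi_k$ belongs to $\mathcal M$ for every choice of signs $\omega$, and that
\begin{equation}\label{eq:info}
\sup_{x\in K_\delta}\sum_ap_af_a(x)^2\le\frac{\sigma^2}{4n}.
\end{equation}
Then $\cR_n(\mathcal M,\delta)\ge\frac T4\sum_a\|f_a\|_\gamma^2$.
\end{lemma}

\begin{proof}
Fix a design and an estimator, and let $\widehat\omega_{ak}$ be the sign of $\langle\widehat G_n,f_a\phi_k\rangle$. Bessel's inequality gives
\[
\|\widehat G_n-G_\omega\|^2_{L^2(\gamma,\cY)}\ge\sum_{a,k}\|f_a\|_\gamma^2\,\mathbf 1_{\{\widehat\omega_{ak}\ne\omega_{ak}\}}.
\]
Let $\mathbb P_\omega$ be the law of the data and the auxiliary randomness under $G_\omega$. The rule that selects $X_i$ does not depend on $\omega$. Hence, if $\omega'$ differs from $\omega$ only in position $(a,k)$, the chain rule yields
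\[
\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})=\frac2{\sigma^2}\int\sum_{i\le n}f_a(X_i)^2\,d\mathbb P_\omega.
\]
Now draw $\omega$ uniformly, and write $\overline{\mathbb P}$ and $\overline\E$ for the joint law and its expectation. The two-point testing bound, Pinsker's inequality and Jensen's inequality show that
\[
\overline{\mathbb P}(\widehat\omega_{ak}\ne\omega_{ak})\ge\frac12\big(1-\sqrt{I_a}\big),\qquad I_a=\sigma^{-2}\,\overline\E\sum_{i\le n}f_a(X_i)^2.
\]
By \eqref{eq:info}, $\sum_ap_a\sqrt{I_a}\le(\sum_ap_aI_a)^{1/2}\le1/2$. Summing over $a$ and $k$ finishes the proof.
\end{proof}

Apply the lemma to the single constant function $f=\sigma/(2\sqrt n)$. Since $\|G_\omega\|_{\cY^t}^2\le\sigma^2T^{2t+1}/(4n)$, we may take $T\simeq n^{1/(2t+1)}$ for operators. For large $n$ and every $\delta$ we obtain
\begin{equation}\label{eq:constants}
\cR_n(\cH^s,\delta)\gtrsim n^{-1},\qquad\cR_n(\cH^{s,t},\delta)\gtrsim n^{-\frac{2t}{2t+1}}.
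\end{equation}

\subsection{Lower Bounds Below the Critical Distance}

For $s-1<q<\infty$, put $y=(2q+1)/(2s-1)>1$. Direct substitution in \eqref{eq:theta} gives
\begin{equation}\label{eq:y}
q=\theta(q)(sy-1),\qquad y-1=2\big(1-\theta(q)\big)(sy-1).
\end{equation}
The hard functions are multilinear polynomials in about $(\log n)^y$ variables, with degree of order $\log n/\log\log n$.

\begin{proposition}\label{prop:lower-below}
Let $s-1<q<\infty$ and $\delta=(\log n)^{-q}$. Then both $\cR_n(\cH^s,\delta)$ and $\cR_n(\cH^{s,t},\delta)$ are at least $n^{-\theta(q)-o(1)}$.
\end{proposition}

\begin{proof}
Fix $\zeta>1/(2sy-2)$ and set
\[
N=\lceil(\log n)^y\rceil,\qquad J=\{N+1,\dots,2N\},\qquad m=\lceil\zeta\log n/\log\log n\rceil.
\]
Both $m!$ and $m^m$ equal $n^{\zeta+o(1)}$, while $N^m=n^{\zeta y+o(1)}$ and $C^m=n^{o(1)}$ for every fixed $C>0$. For $S\subset J$ with $|S|=m$, define
\[
f_S(x)=A\prod_{j\in S}x_j,\qquad A=L\,m!\,R^{-m}=n^{\zeta+o(1)}.
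\]
These functions are orthogonal in $L^2(\gamma)$. On $\cD$ we have $\sum_S|f_S(z)|\le A\|z\|_1^m/m!\le L$. So, with $T=1$, all signed sums belong to the class. Since $(2N)^{-s}\le b_j\le N^{-s}$ on $J$ and $\binom Nm\ge(N/m)^m$, the weights satisfy $p_S\le4^{sm}(m/N)^m$, and
\begin{equation}\label{eq:energy}
\sum_S\|f_S\|_\gamma^2\ge A^2\Big(\frac Nm\cdot\frac{(2N)^{-2s}}3\Big)^m=n^{\zeta(1+y-2sy)+o(1)}=n^{-2q\zeta+o(1)}.
\end{equation}

It remains to check \eqref{eq:info}. For $x\in K_\delta$ and $j\in J$ we have $x_j^2\le2N^{-2s}+2h_j^2$, where $\|h\|_1\le\delta$. For $u\ge0$, both $1+u$ and $1+u^2$ are at most $e^u$. Therefore, for every $\tau>0$,
\[
\tau^m\sum_S\prod_{j\in S}x_j^2\le\prod_{j\in J}(1+2\tau N^{-2s})(1+2\tau h_j^2)\le\exp\big(2\tau N^{1-2s}+\delta\sqrt{2\tau}\big).
\]
Take $\tau=mN^{2s-1}$. The choice of $y$ gives $\delta^2N^{2s-1}\simeq\log n$, so the last exponent is $2m+O(\sqrt{m\log n})=o(\log n)$. Uniformly on $K_\delta$, it follows that
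\[
\sum_Sp_Sf_S(x)^2\le n^{o(1)}A^2(m/N)^m\tau^{-m}=n^{o(1)}A^2N^{-2sm}=n^{-\zeta(2sy-2)+o(1)}.
\]
By the choice of $\zeta$, condition \eqref{eq:info} holds for large $n$. Lemma~\ref{lem:assouad} and \eqref{eq:energy} give the lower bound $n^{-2q\zeta+o(1)}$. Finally, $2q\zeta\to\theta(q)$ as $\zeta\downarrow1/(2sy-2)$, by \eqref{eq:y}.
\end{proof}

\subsection{Lower Bounds Above the Critical Distance}

We start from products of sines and cosines whose squares sum to one at every real input. At the frequencies we need, these products can be too large on $\cD$. We therefore replace them by their Taylor polynomials.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scalar}]
Let $N=\lfloor c_1\Delta^{1/s}\rfloor$, with $c_1\in(0,1)$ to be chosen, and let $J=\{N+1,\dots,2N\}$. Since $\Delta\ge\log n$, we have $N\to\infty$ uniformly in $\delta$. For $S\subset J$ put
\[
u_S(x)=\prod_{j\in S}\sin(N^sx_j)\prod_{j\in J\setminus S}\cos(N^sx_j).
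\]
Then $\sum_Su_S(x)^2=1$ for real $x$. Under $\gamma$, the variable $N^sx_j$ is uniform on a symmetric interval of half-length between $2^{-s}$ and $1$. The $L^2$-norms of its sine and cosine are thus at least some $c_0=c_0(s)\in(0,1)$, and their squares add up to one. Hence
\begin{equation}\label{eq:trig}
\|u_S\|_\gamma\ge c_0^N,\qquad\Big(\sum_S\|u_S\|_\gamma\Big)^2\ge(1+2c_0^2)^N.
\end{equation}

Let $U=N+\delta N^s$, so that $N^s\sum_{j\in J}|x_j|\le U$ on $K_\delta$. Let $\widetilde u_S$ be the Taylor polynomial of $u_S$ at $0$ of total degree $k=\lceil C_1U\rceil$. The power series of $u_S$ is dominated coefficientwise by that of $\exp(N^s\sum_{j\in J}z_j)$. For a sufficiently large $C_1=C_1(s)$, this gives
\begin{align}
\sup_{K_\delta}|u_S-\widetilde u_S|&\le\sum_{i>k}\frac{U^i}{i!}\le2^{-k}e^{2U}\le\frac12\Big(\frac{c_0}2\Big)^N,\label{eq:trunc1}\\
\sup_\cD|\widetilde u_S|&\le\sum_{i\le k}\frac{(RN^s)^i}{i!}\le(R/\delta)^ke^U.\label{eq:trunc2}
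\end{align}
The polynomial $\widetilde u_S$ is odd in $x_j$ for $j\in S$ and even in the other variables, so the $\widetilde u_S$ are orthogonal. Put $a_S=\|\widetilde u_S\|_\gamma$ and $\Sigma=\sum_Sa_S$. By \eqref{eq:trig} and \eqref{eq:trunc1}, we have $\|u_S\|_\gamma/2\le a_S\le2$, and $\sum_S\widetilde u_S^2\le4$ on $K_\delta$. Define
\[
f_S=\frac{\sigma}{4\sqrt n}\Big(\frac{\Sigma}{a_S}\Big)^{1/2}\widetilde u_S.
\]
The weights in Lemma~\ref{lem:assouad} are $p_S=a_S/\Sigma$. Thus $\sum_Sp_Sf_S^2=\frac{\sigma^2}{16n}\sum_S\widetilde u_S^2$, and \eqref{eq:info} holds.

By \eqref{eq:trunc2}, the bounds on $a_S$, and $N\le U$,
\[
\sup_\cD\sum_S|f_S|\le\sigma n^{-1/2}\exp\big(C_2U\log(1/\delta)\big),
\]
where $C_2$ depends only on $s$ and $R$. The definition of $N$ gives $\delta N^s\log(1/\delta)\le c_1^s\log n$. Since $q<s-1$, we also have
\[
N\log(1/\delta)\le q(\log n)^{(1+q)/s}\log\log n=o(\log n).
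\]
Choose $c_1$ with $C_2c_1^s\le1/4$. For large $n$, all signed sums of the $f_S$ then lie in $\cH^s$. Lemma~\ref{lem:assouad} and \eqref{eq:trig} yield
\[
\cR_n(\cH^s,\delta)\ge\frac{\sigma^2\Sigma^2}{64n}\ge\frac{\sigma^2}{256n}(1+2c_0^2)^N.\qedhere
\]
\end{proof}

\section{Upper Bounds for Linear Estimators}

\subsection{Upper Bounds Above the Critical Distance}

In this regime we estimate all Taylor coefficients at the centres of the cells through Lemma~\ref{lem:stencil}.

\begin{proposition}\label{prop:pointwise}
Let $\ell\in\N$ and $0<\delta\le\delta_0$. Suppose that the partition of mesh $\delta/\ell$ satisfies $\|\beta\|_1\le\delta$. There is a probability measure $\mu_\ell$ on $K_\delta$ with the following property. If the inputs are i.i.d.\ from a law $\mu\ge p\mu_\ell$ on $K_\delta$, then every block has a linear estimator with
\[
\sup_{x\in K}\E\|\widehat F(x)-F(x)\|^2\le\exp\big(C(\ell/\delta)^{1/s}\big)\Big[\Lambda^2\Big(\frac\delta r\Big)^{2\ell}+\frac{\Lambda^2+\sigma^2D}{np}\Big],
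\]
where $C$ depends only on $s$.
\end{proposition}

\begin{proof}
Write $\lambda_\nu^{x^0}$ for the translate of $\lambda_\nu$ by $x^0$. For $x$ in the cell with centre $x^0$, define
\[
\Gamma_x=\sum_{|\nu|\le\ell}(x-x^0)^\nu\lambda_\nu^{x^0}.
\]
All these measures are dominated by $\overline\Gamma=\sum_{x^0}\sum_{|\nu|\le\ell}\beta^\nu|\lambda_\nu^{x^0}|$, where $x^0$ runs over the $M$ centres. With $W=\exp(e\ell\|\beta\|_1/\delta)$, Lemma~\ref{lem:stencil} gives $\|\Gamma_x\|\le W$ and $\|\overline\Gamma\|\le MW$.

Set $\mu_\ell=\overline\Gamma/\|\overline\Gamma\|$ and $\widehat F(x)=\widehat I(\Gamma_x)$. The density $f_x=d\Gamma_x/d\mu_\ell$ is bounded by $MW$, so $\int f_x^2\,d\mu_\ell\le MW^2$. Lemma~\ref{lem:weights} bounds the variance by $MW^2(\Lambda^2+\sigma^2D)/(np)$.

For the bias, let $P$ be the polynomial of Lemma~\ref{lem:taylor}. By Lemma~\ref{lem:stencil}, $\int P(\cdot-x^0)\,d\Gamma_x=P(x-x^0)$. Both $x$ and the support of $\Gamma_x$ lie within distance $\delta$ of $x^0$. The bias is therefore at most $(1+W)\Lambda(\delta/r)^\ell$. Finally, $\log M+\log W\lesssim(\ell/\delta)^{1/s}$ by Lemma~\ref{lem:cells}.
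\end{proof}

By Lemma~\ref{lem:cells}, $\|\beta\|_1/\delta\lesssim(\delta\ell^{s-1})^{-1/s}$. The hypothesis of the proposition thus holds whenever $\delta\ell^{s-1}$ exceeds a constant depending on $s$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:scalar}]
Take $\ell=\lceil\log n/\log(r/\delta)\rceil$. Then $\ell/\delta\simeq\Delta$ and $(\delta/r)^{2\ell}\le n^{-2}$. Since $\ell\gtrsim\log n/\log\log n$ and $q<s-1$, we have $\delta\ell^{s-1}\to\infty$ uniformly in $\delta$. Apply Proposition~\ref{prop:pointwise} with $\mu=\mu_\ell$ and $D=1$.
\end{proof}

For operators, most of the variance comes from the last few blocks. These need only a bounded degree $\ell$, which is why no correction factor appears in Theorem~\ref{thm:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The lower bound is \eqref{eq:constants}. Fix $\delta$ and $\epsilon$, and choose $\ell_0$ so that Proposition~\ref{prop:pointwise} applies to all $\ell\ge\ell_0$. Let
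\[
\mu=(1-\epsilon)\gamma+\sum_{\ell\ge\ell_0}p_\ell\mu_\ell,\qquad p_\ell\propto\ell^{-2},\qquad\sum_{\ell\ge\ell_0}p_\ell=\epsilon.
\]
For the block $k=k_*-i$ in \eqref{eq:blocks}, use the degree $\ell_i=\ell_0+\lceil(t+1)i\rceil$. Since $\delta/r\le1/2$ and $2^{k_*}/n\simeq4^{-tk_*}$,
\[
\Lambda^2(\delta/r)^{2\ell_i}\le L^24^{-tk_*}4^{-i},\qquad
\frac{\Lambda^2+\sigma^2D}{np_{\ell_i}}\lesssim\ell_i^2\,4^{-tk_*}2^{-i}.
\]
Adding the errors of all blocks and of the omitted coordinates, we get
\[
\sup_{x\in K}\E\|\widehat G_n(x)-G_0(x)\|_\cY^2\lesssim4^{-tk_*}\sum_{i\ge0}2^{-i}\ell_i^2\exp\big(C(\ell_i/\delta)^{1/s}\big).
\]
The series converges because $s>1$, and $4^{-tk_*}\simeq n^{-2t/(2t+1)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fixed} holds for every positive summable sequence $(b_j)$. Indeed, for fixed $\delta$, dominated convergence gives $\|\beta\|_1\to0$ and $\log M\le\sum_j\log(1+\ell b_j/\delta)=o(\ell)$. Hence $MW^2=e^{o(\ell)}$, and the last series still converges.
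\end{remark}

\subsection{Upper Bounds Below the Critical Distance}

At smaller distances it is wasteful to perturb the leading coordinates. We sample them uniformly and expand in Legendre polynomials. Lemma~\ref{lem:stencil} is used only for the remote coordinates, and the multi-index to be probed is drawn from a product of Poisson distributions.

\begin{proposition}\label{prop:hybrid}
Fix $q$ and $\vartheta$ as in one of the following two cases:
\begin{enumerate}
\item[(i)] $s-1<q<\infty$, $\delta=(\log n)^{-q}$ and $\theta(\infty)<\vartheta<\theta(q)$;
\item[(ii)] $q=\infty$, $\delta=0$ and $0<\vartheta<\theta(\infty)$.
\end{enumerate}
There is an i.i.d.\ design in $K_\delta$ under which every block has a linear estimator with
\begin{equation}\label{eq:hybrid}
\E\|\widehat F-F\|_{L^2(\gamma,\cY)}^2\le n^{o(1)}\Lambda^{2(1-\vartheta)}(D/n)^\vartheta.
\end{equation}
Neither the design nor the term $o(1)$ depends on the block.
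\end{proposition}

\begin{proof}
Let $\ell=\lceil\log n\rceil$ and take the partition of mesh $1/\ell$. In case (i) set $N=\lceil\ell^y\rceil$, with $y$ as in \eqref{eq:y}. In case (ii) set $N=\infty$, so that there are no indices $j>N$. We split vectors and multi-indices as $h=h'+h''$ and $\nu=\nu'+\nu''$, according to $j\le N$ and $j>N$. Define
\[
v_j=\frac{\ell\beta_j}r\quad(j\ge1),\qquad
w_j=\frac{e\ell\beta_j}\delta,\quad\chi_j=\big(v_j^{1-\vartheta}w_j^\vartheta\big)^{2/(1+\vartheta)}\quad(j>N).
\]
We have $v_j\le r^{-1}\min\{1,\ell j^{-s}\}$. By Lemma~\ref{lem:cells}, both $M$ and $e^{\|v\|_1}$ are $n^{o(1)}$, and $\|\beta\|_1+\delta\le r/2$ for large $n$.

\medskip\noindent\textbf{Step 1: Two sums.}
We claim that
\begin{equation}\label{eq:sums}
\sum_{j\le N}v_j^{2(1-\vartheta)}=o(\ell),\qquad\sum_{j>N}\chi_j=o(\ell),\qquad\sup_{j>N}\chi_j=o(1).
\end{equation}
In case (ii), $2s(1-\vartheta)>1$, so the first sum is $O(\ell^{1/s})$. In case (i), put $\epsilon=2(\theta(q)-\vartheta)(sy-1)>0$. Now $2s(1-\vartheta)<1$, and \eqref{eq:y} gives
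\[
\sum_{j\le N}v_j^{2(1-\vartheta)}\lesssim N(\ell N^{-s})^{2(1-\vartheta)}\simeq\ell^{\,y-2(1-\vartheta)(sy-1)}=\ell^{1-\epsilon}.
\]
Next, $\chi_j\lesssim(\ell^{1+q\vartheta}j^{-s})^{2/(1+\vartheta)}$. By \eqref{eq:y},
\[
y+\frac{2(1+q\vartheta-sy)}{1+\vartheta}
=1+2(sy-1)\Big[1-\theta(q)-\frac{1-\vartheta\theta(q)}{1+\vartheta}\Big]
=1-\frac\epsilon{1+\vartheta}.
\]
Since $2s/(1+\vartheta)>1$, it follows that $\sum_{j>N}\chi_j\lesssim\ell^{1-\epsilon/(1+\vartheta)}$ and $\sup_{j>N}\chi_j\lesssim\ell^{1-y}$. This proves \eqref{eq:sums}.

\medskip\noindent\textbf{Step 2: Expansion on a cell.}
Fix a cell with centre $x^0$, and let $P$ be as in Lemma~\ref{lem:taylor}. Then
\begin{equation}\label{eq:remainder}
\|F(x^0+h)-P(h)\|\le\Lambda2^{-\ell}\le\Lambda n^{-1/2}\qquad(\|h\|_1\le r/2).
\end{equation}
Let $\mathsf L_k$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$, and set
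\[
\varphi_\nu(h)=\prod_{j\le N}\mathsf L_{\nu_j}(h_j/\beta_j)\prod_{j>N}(h_j/\beta_j)^{\nu_j}.
\]
The monomial $u^k$ is a combination of $\mathsf L_0,\dots,\mathsf L_k$ with coefficients of modulus at most one. Hence $P=\sum_{|\nu|\le\ell}g_\nu\varphi_\nu$, where, by Lemma~\ref{lem:taylor} and $\alpha!\ge\nu!\,(\alpha-\nu)!$,
\begin{equation}\label{eq:prior}
\|g_\nu\|^2\le\Big(\Lambda\sum_{\alpha\ge\nu}\frac{v^\alpha}{\alpha!}\Big)^2\le\Lambda^2e^{2\|v\|_1}\Big(\frac{v^\nu}{\nu!}\Big)^2=:B_\nu.
\end{equation}

\medskip\noindent\textbf{Step 3: Design and estimator.}
Let $\pi$ be the uniform law of $h'$ on $\prod_{j\le N}[-\beta_j,\beta_j]$. For $|\nu''|\le\ell$, let $\mu_{x^0,\nu''}$ be the law of $x^0+h'+h''$, where $h'\sim\pi$ and $h''\sim|\lambda_{\nu''}|/\|\lambda_{\nu''}\|$ are independent. It is concentrated on $K_\delta$. The design is the mixture of these laws over all cells and all such $\nu''$, with weights $p_{\nu''}/M$, where
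\[
p_{\nu''}=e^{-\|\chi\|_1}\frac{\chi^{\nu''}}{\nu''!}.
\]
The weights sum to at most one, and any remaining mass is given to $\gamma$. In case (ii), only $\nu''=0$ occurs, $\lambda_0$ is the point mass at $0$, and the design is $\gamma$.

For $|\nu|\le\ell$, define a signed measure $\Gamma_\nu$ by
\[
\int f\,d\Gamma_\nu=\beta^{\nu''}\iint f(x^0+h'+h'')\,\varphi_{\nu'}(h')\,d\pi(h')\,d\lambda_{\nu''}(h'').
\]
Orthonormality and Lemma~\ref{lem:stencil} give $\int P(\cdot-x^0)\,d\Gamma_\nu=g_\nu$. The density of $\Gamma_\nu$ with respect to $\mu_{x^0,\nu''}$ has $L^2$-norm $\beta^{\nu''}\|\lambda_{\nu''}\|\le w^{\nu''}/\nu''!$. Using \eqref{eq:remainder} for the bias and Lemma~\ref{lem:weights} for the variance, we find
\begin{equation}\label{eq:mse}
\E\|\widehat I(\Gamma_\nu)-g_\nu\|^2\le(2L^2+\sigma^2)\frac{MD}{np_{\nu''}}\Big(\frac{w^{\nu''}}{\nu''!}\Big)^2=:V_\nu.
\end{equation}
Set $\widehat g_\nu=\widehat I(\Gamma_\nu)$ if $V_\nu<B_\nu$, and $\widehat g_\nu=0$ otherwise. This choice does not depend on the data. On the cell, let $\widehat F(x^0+h)=\sum_{|\nu|\le\ell}\widehat g_\nu\varphi_\nu(h)$.

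\medskip\noindent\textbf{Step 4: Summing the errors.}
Let $\mathcal E_\nu^2=\E\|\widehat g_\nu-g_\nu\|^2$, so that $\mathcal E_\nu^2\le\min\{B_\nu,V_\nu\}\le B_\nu^{1-\vartheta}V_\nu^\vartheta$. The definition of $\chi$ gives
\[
\Big(\frac{v^{\nu''}}{\nu''!}\Big)^{2(1-\vartheta)}\Big(\frac{w^{\nu''}}{\nu''!}\Big)^{2\vartheta}p_{\nu''}^{-\vartheta}
=e^{\vartheta\|\chi\|_1}\frac{\chi^{\nu''}}{(\nu''!)^{2-\vartheta}}.
\]
Combining this with \eqref{eq:sums}, \eqref{eq:prior} and \eqref{eq:mse}, we get
\[
\mathcal E_\nu^2\le Q\,\Big(\frac{v^{\nu'}}{\nu'!}\Big)^{2(1-\vartheta)}\frac{\chi^{\nu''}}{\nu''!},\qquad
Q=n^{o(1)}\Lambda^{2(1-\vartheta)}(D/n)^\vartheta.
\]
Call $\nu$ and $\alpha$ equivalent if $\nu'=\alpha'$ and $\nu''\equiv\alpha''\pmod2$. Under the uniform probability on the cell, every $\varphi_\nu$ has norm at most one, and inequivalent indices give orthogonal functions. We apply Minkowski's inequality within each equivalence class. The expected squared distance between $\widehat F(x^0+\cdot)$ and $P$ on the cell is then at most
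\begin{align*}
\sum_{\text{classes}}\Big(\sum_{\nu\in\text{class}}\mathcal E_\nu\Big)^2
\le Q&\prod_{j\le N}\sum_{k\ge0}\Big(\frac{v_j^k}{k!}\Big)^{2(1-\vartheta)}\\
\times&\prod_{j>N}\bigg[\Big(\sum_{k\text{ even}}\frac{\chi_j^{k/2}}{\sqrt{k!}}\Big)^2+\Big(\sum_{k\text{ odd}}\frac{\chi_j^{k/2}}{\sqrt{k!}}\Big)^2\bigg].
\end{align*}
We have $v_j\le1/r$ and, for large $n$, $\chi_j\le1$. The factors are therefore at most $1+Cv_j^{2(1-\vartheta)}$ and $1+C\chi_j$, respectively. By \eqref{eq:sums}, both products are $e^{o(\ell)}=n^{o(1)}$. The same estimate shows that the series defining $\widehat F$ converges in mean square. Adding the remainder \eqref{eq:remainder} and averaging over the cells proves \eqref{eq:hybrid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In either case of Proposition~\ref{prop:hybrid} we have $\cR_n(\cH^s,\delta)\le n^{-\vartheta+o(1)}$. For operators, we sum \eqref{eq:hybrid} over the blocks \eqref{eq:blocks}. The $O(\log n)$ terms $2^{-2kt(1-\vartheta)}(2^k/n)^\vartheta$ form a geometric sequence, so the largest is the first or the last. Hence
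\[
\cR_n(\cH^{s,t},\delta)\le n^{o(1)}\big(n^{-\vartheta}+n^{-\frac{2t}{2t+1}}\big).
\]
If $q<\infty$, take any finite $q'>\max\{q,s-1\}$. Then $\delta_n\ge(\log n)^{-q'}$ for large $n$, so the bounds of case (i) with $q'$ hold at distance $\delta_n$. Letting $\vartheta\uparrow\theta(q')$ and then $q'\downarrow\max\{q,s-1\}$ gives the upper bounds. If $q=\infty$, we use case (ii) and $\delta_n\ge0$.

For $q\le s-1$, the lower bounds are \eqref{eq:constants}. For $q>s-1$, take $q'\in(s-1,q)$, so that $\delta_n\le(\log n)^{-q'}$ for large $n$. We apply Proposition~\ref{prop:lower-below} with $q'$, let $q'\uparrow q$, and combine the result with \eqref{eq:constants}.
\end{proof}

\section{Application to Parametric Elliptic PDEs}

We revisit the Darcy problem of \cite[Section~6]{HWZ}. Let $d\ge2$ and $\alpha>3d/2$. Let $(\xi_j)$ be the real orthonormal Fourier basis of $L^2(\mathbb T^d)$, ordered by frequency, and let $\gamma$ be the law of $\sum_jc_jj^{-\alpha/d}\xi_j$. Fix a smooth $f$ of mean zero and a constant $\bar a$ with $\bar a+x\ge1$ for all $x\in K$. The operator $G_0$ sends $x$ to the mean-zero solution of
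\[
-\nabla\cdot\big((\bar a+x)\nabla u\big)=f\qquad\text{on }\mathbb T^d.
\]
The output space is $\cY=H^{t_0}(\mathbb T^d)$ with $t_0\in[0,1]$, equipped with its normalised Fourier basis.

The input space is a free parameter. For $s_0\in(d/2,\alpha-d)$, take $\cX=H^{s_0}(\mathbb T^d)$ and $\psi_j=j^{-s_0/d}\xi_j$. For suitable $\cD$ and $L$,
\begin{equation}\label{eq:darcy}
G_0\in\cH^{s,t}\qquad\text{with}\qquad s=\frac{\alpha-s_0}d\quad\text{and any}\quad0<t<\frac{s_0+1-t_0}d-\frac12,
\end{equation}
see \cite[Proposition~3, Step~1]{HSZ}. To recall the reason, $H^{s_0}$ embeds into the H\"older space $C^\rho$ for non-integer $0<\rho<s_0-d/2$. By Schauder theory, the solution is a holomorphic $C^{1+\rho}$-valued function of the coefficient near each positive element of $C^\rho$. Compactness of $K$ gives a uniform bound on a neighbourhood, and $C^{1+\rho}\subset H^{t_0+td}=\cY^t$ whenever $t_0+td<1+\rho$.

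Training on $\gamma$ forces a compromise between $s-1/2$ and $t$ in the choice of $s_0$. Theorem~\ref{thm:fixed} needs only $s>1$, so we may take $s_0$ close to $\alpha-d$ in \eqref{eq:darcy}. Since $\|h\|_{L^\infty}\lesssim\|h\|_1$, we obtain the following.

\begin{corollary}
Let $0<\kappa<\kappa_*:=\frac{\alpha+1-t_0}d-\frac32$ and $\epsilon\in(0,1)$. There is a training measure $\mu\ge(1-\epsilon)\gamma$, concentrated within $L^\infty$-distance $\epsilon$ of $K$, for which the estimator of Theorem~\ref{thm:fixed} satisfies
\[
\E\|\widehat G_n-G_0\|^2_{L^2(\gamma,\cY)}\lesssim n^{-\frac{2\kappa}{2\kappa+1}}.
\]
\end{corollary}

For $\alpha>2d+t_0-1$, the corresponding threshold in \cite{HWZ} is $\kappa_2=\frac{\alpha+1-t_0}{2d}-\frac12$. In this range $\kappa_*=2\kappa_2-\frac12>\kappa_2$. For example, with $d=2$, $t_0=0$ and $\alpha=7$, the bound improves from $n^{-3/4}$ to $n^{-5/6}$, both up to arbitrarily small losses in the exponent. The estimator uses only \eqref{eq:darcy}, and we do not claim optimality among methods that exploit the form of the PDE.

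\section{Conclusion and Further Directions}

We determined the minimax exponent for learning holomorphic operators as a function of how far the training inputs may lie from the support of the test measure. The input smoothness $s$ does not affect the exponent as long as this distance is at least $(\log n)^{-(s-1)}$. Its influence returns continuously across the smaller polylogarithmic distances. In that range our lower bound comes from multilinear polynomials of growing degree, and affine functionals are easier by a power of $n$.

Some questions are left open. Theorem~\ref{thm:main} gives only the exponent, and Theorem~\ref{thm:scalar} gives neither a sharp constant nor the behaviour at $q=s-1$. Our designs depend on $s$ and our estimators also on $t$, so adaptation remains to be studied. It would also be useful to know whether empirical risk minimisation over neural operators attains these rates under the same designs, and how the transition changes for the supremum loss.

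\appendix

\section{Proofs from Section~\ref{sec:setting}}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:taylor}}

The bound on $c_0$ is immediate. For $m=|\nu|\ge1$, Cauchy's estimate on the polydisc with centre $x^0$ and radii $r\nu_j/m$ gives
\[
\|c_\nu\|\le\Lambda\prod_{j:\,\nu_j>0}\Big(\frac m{r\nu_j}\Big)^{\nu_j}\le\Lambda\frac{(m/r)^m}{\nu!}.
\]
This proves the first claim. It also shows that $P_m(h)=\sum_{|\nu|=m}c_\nu h^\nu$ converges absolutely and defines a continuous polynomial on $\ell^1_\C$. This polynomial agrees with the $m$-th homogeneous Taylor term of $F$ on finitely supported vectors, and hence everywhere. Cauchy's estimate on the complex line through $x^0$ in direction $h$ gives $\|P_m(h)\|\le\Lambda(\|h\|_1/r)^m$. Summing over $m>\ell$ and using $\|h\|_1/r\le1/2$ proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}

Put $u=\eta^{-1/s}\ge1$ and $k=\lfloor u\rfloor$. Only coordinates $j\le k$ are subdivided, each into at most $2(u/j)^s$ intervals. Thus $M\le2^k(u^k/k!)^s\le2^ue^{su}$. Furthermore, $\|\beta\|_1\le k\eta+\sum_{j>k}j^{-s}\lesssim u^{1-s}=\eta^{1-1/s}$. \qed

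\section{Proof of Proposition~\ref{prop:affine}}\label{app:affine}

Let $N=\lfloor\min\{\delta^{-2/(2s-1)},n^{1/(2s)}\}\rfloor\ge1$. We show that the risk is of order $N/n$.

For the lower bound, take $f_j(x)=cN^sn^{-1/2}x_j$ for $N<j\le2N$. Since $N^s\le\sqrt n$, all signed sums are bounded by $cR$ on $\cD$. The weights in Lemma~\ref{lem:assouad} satisfy $p_j\le4^s/N$. On $K_\delta$,
\[
\sum_{N<j\le2N}x_j^2\le2N^{1-2s}+2\delta^2\le4N^{1-2s}.
\]
Hence $\sum_jp_jf_j^2\le4^{s+1}c^2/n$. For a sufficiently small constant $c$, the lemma applies and gives a lower bound of order $\sum_j\|f_j\|_\gamma^2\simeq N/n$.

For the upper bound, write $g(x)=g_0+\sum_jg_jx_j$. Lemma~\ref{lem:taylor} gives $|g_j|\le L/r$ for $j\ge1$. With probability $1/2$, draw the input from $\gamma$. Otherwise draw $j>N$ with probability $\pi_j=b_j/\sum_{i>N}b_i$, and take $\pm\delta\psi_j$ with a uniform sign. By Lemma~\ref{lem:weights}, the coefficients of $g$ along the orthonormal functions $1$ and $\sqrt3x_j/b_j$, $j\le N$, can be estimated with total mean squared error $O(N/n)$.

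If $n^{1/(2s)}\le\delta^{-2/(2s-1)}$, we estimate the remaining coefficients by zero, at a cost of $O(N^{1-2s})=O(N/n)$. Otherwise we apply Lemma~\ref{lem:weights} to $g_j=(g(\delta\psi_j)-g(-\delta\psi_j))/(2\delta)$. The cost is then at most a constant times
\[
\sum_{j>N}\frac{b_j^2}{n\delta^2\pi_j}=\frac1{n\delta^2}\Big(\sum_{j>N}b_j\Big)^2\simeq\frac{N^{2s-1}N^{2-2s}}n=\frac Nn.
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ABW} B.~Adcock, S.~Brugiapaglia and X.~Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.

\bibitem{ADM} B.~Adcock, N.~Dexter and S.~Moraga. Optimal approximation of infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

\bibitem{AMP} B.~Adcock, G.~Maier and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

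\bibitem{AHRS} G.~S.~Alberti, M.~Holzleitner, L.~Rosasco and M.~Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612, 2026.

\bibitem{ACD} E.~Arias-Castro, E.~J.~Cand\`es and M.~A.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

\bibitem{BFN} S.~Brugiapaglia, N.~R.~Franco and N.~H.~Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.

\bibitem{CWN} R.~Castro, R.~Willett and R.~Nowak. Faster rates in regression via active learning. \emph{Advances in Neural Information Processing Systems} 18, 2005.

\bibitem{CD} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36, 2016.

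\bibitem{CDS} A.~Cohen, R.~DeVore and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. \emph{Anal. Appl.} 9, 2011.

\bibitem{dH} M.~V.~de Hoop, N.~B.~Kovachki, N.~H.~Nelsen and A.~M.~Stuart. Convergence rates for learning linear operators from noisy data. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.

\bibitem{GNY} N.~Guerra, N.~H.~Nelsen and Y.~Yang. Learning where to learn: training data distribution optimization for scientific machine learning. arXiv:2505.21626, 2025.

\bibitem{HSZ} L.~Herrmann, C.~Schwab and J.~Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. \emph{Adv. Comput. Math.} 50, 2024.

\bibitem{HWZ} L.~D.~Hoang, S.~Wang and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{Ib} I.~Ibragimov. Estimation of analytic functions. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser. 36, 2001.

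\bibitem{PT} B.~T.~Polyak and A.~B.~Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform. Transmission} 26, 1990.

\bibitem{RWZ} N.~Reinhardt, S.~Wang and J.~Zech. Statistical learning theory for neural operators. arXiv:2412.17582, 2024.

\bibitem{Riv} T.~J.~Rivlin. \emph{Chebyshev Polynomials}. Second edition, Wiley, 1990.

\bibitem{ST} U.~Subedi and A.~Tewari. On the benefits of active data collection in operator learning. arXiv:2410.19725, 2024.

\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZS} J.~Zech and C.~Schwab. Convergence rates of high dimensional Smolyak quadrature. \emph{ESAIM Math. Model. Numer. Anal.} 54, 2020.

\end{thebibliography}

\end{document}
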